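# Which Player Needs Gradient Modification? Heavy-Tailed Min-Max Optimization Between Strong Concavity and Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When gradient noise has only a finite $p$-th moment, known bounds suggest that clipping or normalization speeds up stochastic gradient descent ascent (SGDA) on nonconvex-strongly-concave problems, but not on nonconvex-concave ones. We ask where between these settings the benefit disappears. Let the dual regularizer be uniformly convex of degree $m$, and let $q=p/(p-1)$. We prove that the optimal complexity over all randomized algorithms is $\Theta(\epsilon^{-(2q+2-2q/m)})$. Vanilla SGDA, with its best constant step sizes and batch size, has complexity $\Theta(\epsilon^{-\max\{2q,\;2q+2-(q+2)/m\}})$. For $p<2$, modification therefore gives a polynomial gain at every finite degree. The cause of the loss changes at $m=1+q/2$. Above this degree it is the maximizer's noise, and the loss persists even with exact primal gradients. Clipping only the maximizer's gradient attains the optimal rate exactly when $m\ge q$.

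## 1 Introduction

We study the regularized min-max problem
$$\min_x\max_y\;F(x,y),\qquad F(x,y)=f(x,y)+r(x)-h(y),\tag{1.1}$$
where $f$ is smooth, concave in $y$ and possibly nonconvex in $x$, and $r,h$ are proper, closed and convex. The basic method for (1.1) is
$$x_{t+1}=\mathrm{prox}_{\eta_xr}(x_t-\eta_xg_{x,t}),\qquad y_{t+1}=\mathrm{prox}_{\eta_yh}(y_t+\eta_yg_{y,t}),\tag{SGDA}$$
where $(g_{x,t},g_{y,t})$ is the mean of $B$ stochastic gradients at $(x_t,y_t)$. The noise is *heavy-tailed*: only its $p$-th moment is bounded, for some $p\in(1,2]$. We write $q=p/(p-1)\ge2$.

Zhu, Xu and Ji [1] recently showed that SGDA converges under such noise, and their results give two different pictures. In the nonconvex-strongly-concave (NC-SC) setting they bound its complexity by $O(\epsilon^{-2q})$, while their trust-region methods reach the optimal order $\epsilon^{-(q+2)}$. In the nonconvex-concave (NC-C) setting their bound is $O(\epsilon^{-(2q+4)})$, the same as Ha's bound for a clipped method [2].

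The regularizer $h$ connects the two settings. The function $\|y\|^m$ is strongly convex for $m=2$ and approaches the indicator of a ball as $m\to\infty$. We call (1.1) *nonconvex-uniformly-concave* (NC-UC) of degree $m$ when $h$ is uniformly convex of degree $m$. This leads to our first question.

> *Q1: At which degree $m$ does gradient modification stop improving the complexity of SGDA?*

A game has two gradients, and either can be modified separately. This gives a second question.

> *Q2: Where modification helps, which player needs it?*

### 1.1 Contributions

Define
$$E^\star=2q+2-\frac{2q}{m},\qquad E=\max\Big\{2q,\;E^\star+\frac{q-2}{m}\Big\}.$$

- *On Q1.* Vanilla SGDA has complexity $\Theta(\epsilon^{-E})$ (Theorem 3.1). The optimal complexity over all randomized algorithms is $\Theta(\epsilon^{-E^\star})$ (Theorems 3.2 and 4.1). **For $p<2$, vanilla SGDA is polynomially suboptimal at every finite degree.** The gap closes only at $m=\infty$.
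- *On Q2.* Let $p<2$, $2<m<\infty$ and $\eta_x\le\eta_y$. **To reach the optimal rate, SGDA must always modify the maximizer's gradient, and it must modify the minimizer's exactly when $m<q$** (Theorem 4.1).

The upper bounds use one loop and at most three samples per step. They have no logarithmic factors and do not assume bounded gradients.

### 1.2 Related Work

**Heavy-tailed noise.** For smooth nonconvex minimization the optimal order is $\epsilon^{-(q+2)}$ [3]. Plain SGD attains $O(\epsilon^{-2q})$ [4, 5], and [4] gives a lower bound of this order without mini-batches. The min-max results closest to ours are [1, 2].

**Min-max complexity under bounded variance.** SAPD+ [6] attains $O(\epsilon^{-6})$ for NC-C problems and $O(\kappa\epsilon^{-4})$ for NC-SC problems with condition number $\kappa$. Matching lower bounds for zero-respecting algorithms appear in [7] and [8, 9]. Ha [10] determines the complexity of SGDA in nonconvex-PŁ games. Intermediate curvature has been studied through lower-level uniform convexity [11] and the Kurdyka–Łojasiewicz property [12], under light-tailed noise.

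**Sources of our techniques.** Our chain instance uses the Bernoulli oracle of Arjevani et al. [13]. As in [7], it passes information through the dual variable and uses products of step functions as gates. Our dual-noise instance is closest to that of [10], which also converts each dual perturbation into a lasting primal error in a separate component. Our potential extends the Moreau envelope analysis of [14]. It resembles the saddle envelope of [15], but its dual quadratic has the opposite sign and a weight that depends on the state.

## 2 Preliminaries

**Notations.** Norms are Euclidean, $\delta_S$ is the indicator of a set $S$, and $z=(x,y)$. We put $\Psi(x)=\max_yF(x,y)$. By rescaling, we take the smoothness constant and the bound on the dual diameter to be $1$. Constants $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ depend only on the parameters $p,m,\mu,\sigma,\Delta$ below. The accuracy $\epsilon$ is sufficiently small in terms of these parameters.

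**Assumption 1.**

(a) The function $f$ is $C^1$. On $\operatorname{dom}r\times\operatorname{dom}h$ it is concave in $y$ and has a $1$-Lipschitz gradient.

(b) The set $\operatorname{dom}h$ has diameter at most $1$. The starting point is feasible and satisfies $\Psi(x_1)-\inf\Psi\le\Delta$, where $\Delta>0$.

(c) Each oracle call uses a fresh sample and returns $g$ with $\mathbb Eg=\nabla f(z)$ and $\mathbb E\|g-\nabla f(z)\|^p\le\sigma^p$, where $\sigma>0$.

**Assumption 2 (degree $m\in[2,\infty]$).** For all $y,y'$ and $s\in\partial h(y)$,
$$h(y')\ge h(y)+\langle s,y'-y\rangle+\mu\|y'-y\|^m.$$

For $m=\infty$ we delete all terms of the form $\mu\|\cdot\|^m$, here and in the proofs. This is the NC-C setting. We take $0<\mu\le\mu_0$ for a small absolute constant $\mu_0\le1/100$. The class only grows when $\mu$ decreases or $m$ increases.

The function $\Psi$ is $1$-weakly convex. As in [1, 14], we measure stationarity by the gradient norm of its Moreau envelope:
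$$\mathcal G(x)=2\|x-\hat x\|,\qquad \hat x=\arg\min_u\{\Psi(u)+\|u-x\|^2\}.$$

**Definition 2.1.** For a family of methods, $\#\mathrm{Grad}(\epsilon)$ is the least number of oracle calls with which some member guarantees $\mathbb E\,\mathcal G(x_{\rm out})\le\epsilon$ on all instances, in all dimensions, that satisfy Assumptions 1 and 2. Queries and outputs are feasible. For SGDA and its variants, the family contains all constant step sizes $\eta_x,\eta_y\in(0,1]$, all batch sizes $B$ and all horizons $T$. The output is uniform on $x_1,\dots,x_T$.

## 3 Complexity of SGDA under heavy-tailed noise

### 3.1 NC-UC min-max problems

**Theorem 3.1.** *For every $p\in(1,2]$ and $m\in[2,\infty]$, vanilla SGDA satisfies*
$$\#\mathrm{Grad}(\epsilon)\asymp\epsilon^{-E},\qquad E=\max\Big\{2q,\;2q+2-\frac{q+2}m\Big\}.$$
*The upper bound holds with $B=1$.*

**Theorem 3.2.** *For the family of all randomized algorithms, $\#\mathrm{Grad}(\epsilon)\gtrsim\epsilon^{-E^\star}$. This holds even when $r$ and $h$ are known to the algorithm.*

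Appendix A proves both theorems, and Section 4 shows that $E^\star$ is attained. The cost of leaving gradients unmodified is therefore exactly
$$E-E^\star=\max\Big\{\frac{2q}m-2,\;\frac{q-2}m\Big\}.$$
The first term comes from the barrier $\epsilon^{-2q}$ known for SGD. It vanishes at $m=q$, which would suggest $m=q$ as the answer to Q1. The second term comes from the interaction between the players and keeps the gap open.

| Exponent of $1/\epsilon$ | General | $m=2$ | $m=3$ | $m=4$ | $m=8$ | $m=\infty$ |
|---|---|---|---|---|---|---|
| NC-C upper bounds of [1, 2] | $2q+4$ | 12 | 12 | 12 | 12 | 12 |
| Vanilla SGDA | $E$ | 8 | 8 | 8.5 | 9.25 | 10 |
| Only the maximizer clips | $\max\{2q,E^\star\}$ | 8 | 8 | 8 | 9 | 10 |
| Both clip (optimal) | $E^\star$ | 6 | 22/3 | 8 | 9 | 10 |

*Table 1. The last three rows are tight. Numerical entries are for $p=4/3$.*

**Comparison with related work.** For $2<m<\infty$ and $p<2$, the best earlier guarantee we know is the NC-C bound $O(\epsilon^{-(2q+4)})$. Theorem 3.1 improves it by more than a factor $\epsilon^{-2}$. It also allows a general $r$ and drops the Lipschitz assumption on $f(\cdot,y)$ made in [1]. At $m=2$ our exponents agree with the NC-SC exponents of [1], where the dual domain may be unbounded. At $m=\infty$ and $p=2$ they agree with [6, 7].

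### 3.2 Proof sketch of Theorem 3.1

This subsection gives intuition only. Two dual length scales matter:
$$\rho=\epsilon^{2/m},\qquad R=\epsilon^{1/m}.$$
A dual error of size $\rho$ costs about $\epsilon^2$ in value, so $\rho$ is the accuracy the maximizer needs. The corresponding step-size ratio is $\tau=\sqrt{\eta_x/\eta_y}\asymp\epsilon/\rho$.

Suppose an outlier displaces $y$ by $U$. The coupling rotates this into a primal displacement $\tau U$ in about $1/(\tau\eta_y)$ steps. The regularizer removes it in about $U^{2-m}/\eta_y$ steps. The rotation is faster when $U\lesssim R$.

Thus the regularizer acts like clipping at radius $R$, while the best clipping radius is $\rho$. The mismatch costs a factor $(R/\rho)^{q-2}=\epsilon^{-(q-2)/m}$. The lower bound uses nonconvexity to make each transferred displacement permanent. The upper bound uses a potential that reduces the weight of dual errors larger than $R$.

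## 4 Clipped SGDA for NC-UC regularized min-max problems

### 4.1 How to clip when gradients are unbounded?

We clip around a robust center, combining centered clipping [16] with the selection idea of [17]. Draw three independent samples $g^1,g^2,g^3$ of a partial gradient, and let $\bar g$ be a member of their closest pair. A player who *clips* uses
$$\hat g=\bar g+\min\Big\{1,\frac{\Lambda}{\|g^1-\bar g\|}\Big\}(g^1-\bar g)\tag{4.1}$$
in place of the batch mean. The threshold $\Lambda$ is a further tunable parameter. This rule leaves exact gradients unchanged.

### 4.2 Three variants of clipped SGDA

**Theorem 4.1.** *Let $p\in(1,2]$ and $m\in[2,\infty]$.*

*(a) If both players clip, then $\#\mathrm{Grad}(\epsilon)\asymp\epsilon^{-E^\star}$.*

*(b) If only the maximizer clips, then $\#\mathrm{Grad}(\epsilon)\asymp\epsilon^{-\max\{2q,E^\star\}}$. This is optimal if and only if $m\ge q$.*

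*(c) Let $2<m<\infty$ and restrict to $\eta_x\le\eta_y$. If the maximizer does not clip, then*
$$\#\mathrm{Grad}(\epsilon)\gtrsim\epsilon^{-E^\star-\min\{q-2,\;2m-4\}/m}.$$
*This holds even on instances with exact primal gradients.*

The proof is in Appendix B. For $m\ge1+q/2$ the exponent in (c) equals $E$. In that range, removing all of the minimizer's noise does not improve the rate.

## 5 Conclusion and Future work

For $p<2$, gradient modification improves SGDA at every finite degree of uniform concavity. The minimizer stops needing it at the conjugate exponent $m=p/(p-1)$, while the maximizer needs it throughout $2<m<\infty$.

Our bounds determine the dependence on $\epsilon$, but not on $\mu$, $\sigma$ or $\Delta$. They are worst-case over the class, and the regularizers in the hard instances depend on $\epsilon$ and the step sizes. The SGDA lower bounds cover constant step sizes up to the inverse smoothness constant. It remains to treat step-size schedules, and to decide whether Theorem 4.1(c) is tight for $m<1+q/2$.

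## A Missing proofs in Section 3

Throughout, $\rho=\epsilon^{2/m}$ and $R=\epsilon^{1/m}$, so $\epsilon\le\rho\le R\le1$.

### A.1 Proof of the upper bound in Theorem 3.1

Let
$$\tau=c_1\epsilon/\rho,\qquad \eta_y\le\epsilon^2,\qquad \eta_x=\tau^2\eta_y,\qquad T=\lceil1/(\eta_x\epsilon^2)\rceil,\tag{A.1}$$
where $c_1>0$ is a small constant with $8c_1^2\le\mu$. We analyze the SGDA update with gradient estimate $\nabla f(z)+(\zeta_x,\zeta_y)$. Conditionally on the past, the dual error is assumed to satisfy one of two conditions.

- **(Y1)** $\|\mathbb E\zeta_y\|\lesssim\epsilon^2/\rho$ and $\eta_y\mathbb E\|\zeta_y\|^2\lesssim\epsilon^2$.
- **(Y2)** $\mathbb E\zeta_y=0$ and $\mathbb E\|\zeta_y\|^p\le\sigma^p$. In addition, $p<2$, $m\ge1+q/2$, and $\eta_y^{p-1}=c_2\epsilon^2R^{p-2}$ for a small constant $c_2$.

**The potential.** Define
$$\tilde h(y)=\sup_{w,\;s\in\partial h(w)}\{h(w)+\langle s,y-w\rangle+8\tau^2\|y-w\|^2\}.$$
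Then $\tilde h-8\tau^2\|\cdot\|^2$ is closed and convex, and
$$h\le\tilde h\le h+\epsilon^2.$$
For the left inequality, take $w=\mathrm{prox}_{th}(y)$ and $s=(y-w)/t$, and let $t\downarrow0$. The right inequality follows from Assumption 2 and
$$8\tau^2t^2=8c_1^2\rho^{m-2}t^2\le\epsilon^2+\mu t^m.$$
For $m=\infty$, use $8\tau^2t^2\le\epsilon^2$ on $[0,1]$ instead.

Put $\tilde F=f+r-\tilde h$ and
$$V_\omega(z)=\min_u\max_v\{\tilde F(u,v)+\lambda(\omega)\|u-x\|^2+\omega\tau^2\|v-y\|^2\},$$
$$V(z)=\min_\omega\{V_\omega(z)+\varphi(\omega)\}.$$
Under (Y1), the only allowed weight is $\omega=1$, with $\lambda=1$ and $\varphi=0$. Under (Y2), we allow $\omega\in(0,1]$ and set
$$\lambda(\omega)=2-\omega^{2-p},\qquad\varphi(\omega)=\tau^2R^2\omega^{-p/(2-p)}.$$

The inner problem is strongly convex–strongly concave, so it has a unique saddle point. The minimum over $\omega$ is attained, since $V_\omega(z)$ is continuous in $\omega$ and bounded below, and $\varphi\to\infty$ at $0$. Moreover,
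$$V\ge\inf\Psi-\epsilon^2,\qquad V(z_1)\le\Psi(x_1)+2.\tag{A.2}$$

Fix a feasible $z$, a minimizing $\omega$ and its saddle point $(u,v)$. Write
$$\lambda=\lambda(\omega),\quad X=x-u,\quad Y=y-v,\quad a=\|X\|,\quad d=\|Y\|\le1,\quad H=a^2+\omega\tau^2d^2.$$
The optimality conditions are
$$s:=2\lambda X-\nabla_xf(u,v)\in\partial r(u),\qquad \tilde s:=\nabla_yf(u,v)-2\omega\tau^2Y\in\partial\tilde h(v).$$
The second condition gives, for every $v'$,
$$\tilde F(u,v')\le\tilde F(u,v)+2\omega\tau^2\langle Y,v'-v\rangle-8\tau^2\|v'-v\|^2.\tag{A.3}$$
For any $z'$ and $\omega'$, use the same $u$ in $V_{\omega'}(z')$, apply (A.3), and maximize over $v'$. This yields
$$V_{\omega'}(z')\le\tilde F(u,v)+\lambda(\omega')\|x'-u\|^2+\omega'\tau^2\|y'-v\|^2+\tfrac{\tau^2}7\|\omega Y-\omega'(y'-v)\|^2.\tag{A.4}$$

**Lemma A.1.** $\mathcal G(x)^2\lesssim H+\epsilon^2$.

*Proof.* Let $b=\|\hat x-x\|$. By (A.3), $\Psi(u)\le\tilde F(u,v)+H+\epsilon^2$. The primal optimality condition and weak convexity give
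$$\Psi(\hat x)\ge\tilde F(\hat x,v)\ge\tilde F(u,v)-4a(a+b)-\tfrac12(a+b)^2.$$
Since $\Psi(\hat x)+b^2\le\Psi(u)+a^2$, we obtain $b^2/2\le5ab+7H+\epsilon^2$. Young's inequality finishes the proof. ∎

When $\omega<1$, the two players' coupling terms no longer cancel. The next lemma shows that uniform convexity absorbs the remainder.

**Lemma A.2.** *If $c_1$ is small enough, then $(\lambda-\omega)ad\le2^{1-m}\mu\omega d^m$.*

*Proof.* The left side is zero for $\omega=1$, so assume (Y2) and $\omega<1$. Apply (A.4) with $z'=z$ and $\omega'\downarrow\omega$. Minimality of $\omega$ gives
$$\tau^2d^2\ge(2-p)\omega^{1-p}a^2+\tfrac p{2-p}\tau^2R^2\omega^{-2/(2-p)}.$$
Hence
$$d\ge R\omega^{-1/(2-p)},\qquad \tau d\,\omega^{(p-1)/2}\ge\sqrt{2-p}\;a.$$
For $m=\infty$ the first inequality contradicts $d\le1$. For finite $m$, the condition $m\ge1+q/2$ gives
$$\frac{m-2}{2-p}\ge\frac1{2(p-1)}\ge\frac{3-p}2.$$
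Since $R^{m-2}=\tau/c_1$, it follows that
$$\omega d^{m-1}\ge c_1^{-1}\tau d\,\omega^{(p-1)/2}\ge c_1^{-1}\sqrt{2-p}\;a.$$
Take $c_1\le2^{-m}\mu\sqrt{2-p}$ and use $\lambda-\omega\le2$. ∎

**Lemma A.3.** *Let $z'$ be the next iterate. For an absolute constant $C$,*
$$V(z')-V(z)\le\eta_x\big[-H+C\epsilon^2-2\lambda\langle\zeta_x,X\rangle+2\omega\langle\zeta_y,Y\rangle+C\eta_x\|\zeta_x\|^2+C\eta_y\|\zeta_y\|^2\big].\tag{A.5}$$
*Under (Y2), if $j:=\eta_y\|\zeta_y\|/R>1$, then also*
$$V(z')-V(z)\le C\big(H+\tau^2R^2j^p+\eta_x^2+\eta_x^2\|\zeta_x\|^2\big).\tag{A.6}$$

*Proof.* Let $\gamma=\nabla f(z)-\nabla f(u,v)$, so $\|\gamma\|\le a+d$.

*Primal step.* Since $u=\mathrm{prox}_{\eta_xr}(u+\eta_xs)$, nonexpansiveness gives
$$\begin{aligned}\|x'-u\|^2&\le\|X-\eta_x(2\lambda X+\gamma_x+\zeta_x)\|^2\\&\le a^2-4\lambda\eta_xa^2-2\eta_x\langle\gamma_x+\zeta_x,X\rangle+C\eta_x^2(1+a^2+\|\zeta_x\|^2).\end{aligned}\tag{A.7}$$

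*Dual step.* Put $d'=\|y'-v\|$, $\ell=\|y'-y\|\le1$ and $e=\gamma_y+2\omega\tau^2Y+\zeta_y$. Then $y'-y=\eta_y(e-s'+\tilde s)$ for some $s'\in\partial h(y')$. Add Assumption 2 at $y'$ to the strong convexity inequality of $\tilde h$ at $v$:
$$\begin{aligned}\langle s'-\tilde s,y'-v\rangle&\ge\mu d'^m+8\tau^2d'^2-\epsilon^2\\&\ge2^{1-m}\mu d^m+4\tau^2d^2-2\ell^2-\epsilon^2.\end{aligned}$$
Insert this into $d'^2=d^2-\ell^2+2\langle y'-y,y'-v\rangle$. Using $2\eta_y\|e\|\ell\le\ell^2/4+4\eta_y^2\|e\|^2$ and $\eta_y\le1/16$, we get
$$\begin{aligned}d'^2+\tfrac12\ell^2\le d^2&+2\eta_y\big[\langle\gamma_y+\zeta_y,Y\rangle-2\tau^2d^2-2^{1-m}\mu d^m+\epsilon^2\big]\\&+C\eta_y^2(1+a^2+\|\zeta_y\|^2).\end{aligned}\tag{A.8}$$

*Combining the steps.* By (A.4) with $\omega'=\omega$,
$$V(z')-V(z)\le\lambda(\|x'-u\|^2-a^2)+\omega\tau^2(d'^2+\ell^2/2-d^2).$$
The function $f+\frac12\|x\|^2$ is convex–concave, so $-\langle\gamma_x,X\rangle+\langle\gamma_y,Y\rangle\le a^2$. Therefore
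$$-\lambda\langle\gamma_x,X\rangle+\omega\langle\gamma_y,Y\rangle\le\lambda a^2+(\lambda-\omega)ad.$$
Substitute (A.7) and (A.8), and apply Lemma A.2. The terms without $\zeta$ are at most
$$\eta_x\big[-2a^2-4\omega\tau^2d^2+2\epsilon^2+C\eta_y(1+a^2)\big].$$
Since $\eta_y\le\epsilon^2$ is small, (A.5) follows.

*Large dual errors.* If $j>1$, then (A.7) and (A.8) give
$$\|x'-u\|^2\le C(a^2+\eta_x^2+\eta_x^2\|\zeta_x\|^2),\qquad d'^2\le C(d^2+a^2+R^2j^2).$$
Choose $\omega'=\min\{\omega,j^{p-2}\}$. Then
$$\omega'\tau^2d'^2\le C(H+\tau^2R^2j^p),\qquad\varphi(\omega')\le\varphi(\omega)+\tau^2R^2j^p.$$
Now (A.4) and $V(z)\ge\tilde F(u,v)+\varphi(\omega)$ give (A.6). ∎

**Lemma A.4.** *Assume (A.1) and either (Y1) or (Y2). Put $Q=\frac1T\sum_{t=1}^T\mathcal G(x_t)^2$.*

*(i) Suppose that, conditionally on the past, $\|\mathbb E\zeta_x\|\lesssim\epsilon$ and $\eta_x\mathbb E\|\zeta_x\|^2\lesssim K\epsilon^2$ for some $K\ge1$. Then $\mathbb EQ\lesssim K\epsilon^2$.*

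*(ii) Suppose that $\zeta_x$ is the unmodified oracle noise and $\eta_x\lesssim\epsilon^{2q-2}$. Then $\mathbb E\sqrt Q\lesssim\epsilon$.*

*Proof.* (i) First assume (Y2). Use (A.5) when $j\le1$ and (A.6) when $j>1$. We have
$$\eta_xH+2\lambda\eta_x|\langle\zeta_x,X\rangle|\le C(H+\eta_x^2\|\zeta_x\|^2).$$
Thus (A.5) holds with $\zeta_y$ replaced by $\bar\zeta_y=\zeta_y\mathbf 1_{j\le1}$, provided we add $C(H+\tau^2R^2j^p)\mathbf 1_{j>1}$ to its right side.

The truncated error satisfies (Y1), because
$$\|\mathbb E\bar\zeta_y\|\le\sigma^p(\eta_y/R)^{p-1}=c_2\sigma^p\epsilon^2/R,\qquad \eta_y\mathbb E\|\bar\zeta_y\|^2\le c_2\sigma^p\epsilon^2.$$
Also,
$$\mathbb P(j>1)\le\mathbb Ej^p\le\frac{c_2\sigma^p\eta_x\epsilon^2}{\tau^2R^2}\le\frac{c_2\sigma^p}{c_1^2}\,\eta_x.$$
For small $c_2$, the added term has expectation at most $\eta_x(H/4+C\epsilon^2)$. Under (Y1) there is no added term.

In both cases, the two linear noise terms in the bracket of (A.5) have total expectation at most
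$$C\epsilon(a+\omega\tau d)\le H/4+C\epsilon^2.$$
Hence $\mathbb EV(z')-V(z)\le\eta_x(-H/2+CK\epsilon^2)$. Sum over $t$ and apply (A.2) and Lemma A.1.

(ii) The hypothesis says that $\eta_x^{p-1}\lesssim\epsilon^2$. For $k\ge1$, consider the process with $\zeta_x$ replaced by $\zeta_x\mathbf 1\{\eta_x\|\zeta_x\|\le k\}$. It agrees with the original process except with probability at most $T\sigma^p\eta_x^pk^{-p}\lesssim k^{-p}$. It satisfies (i) with $K=k^{2-p}$.

Markov's inequality now gives $\mathbb P(\sqrt Q>k\epsilon)\lesssim k^{-p}$ for the original process. This tail is integrable because $p>1$. ∎

#### A.1.1 Deriving the complexity

For $p=2$, take $\eta_y=\epsilon^2$. Then (Y1) and Lemma A.4(i) apply, and $T\asymp\epsilon^{-6+4/m}=\epsilon^{-E}$.

For $p<2$ and $m\ge1+q/2$, use the step size of (Y2):
$$\eta_y=c_2^{q-1}\epsilon^2(\epsilon^2/R)^{q-2}\le\epsilon^2,\qquad \eta_x\asymp\epsilon^{2q-(q+2)/m}\le\epsilon^{2q-2}.$$
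Lemma A.4(ii) applies, and $T\asymp\epsilon^{-E}$.

For $m<1+q/2$, the instance also has degree $1+q/2$, which gives $T\asymp\epsilon^{-2q}$. In every case, replacing $\epsilon$ by $\epsilon/C$ gives the required accuracy. ∎

### A.2 Proof of Theorem 3.2

**The hard instance.** Fix two smooth nondecreasing functions. The function $\chi$ is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The function $W$ is $0$ on $(-\infty,\frac12]$, has slope $1$ on $[1,2]$, and is constant on $[3,\infty)$.

Let $\iota:\{1,\dots,n\}\to\{1,\dots,D\}$ be injective. For $x,y\in\mathbb R^D$, write $x_{(i)},y_{(i)}$ for their coordinates at $\iota(i)$. Set $x_{(0)}=2$ and $x_{(n+1)}=0$. Define
$$\mathcal X=\{x\ge0:\|x\|_1\le4n\},\qquad\mathcal Y=\{y\ge0:\|y\|\le4\},$$
$$f_i=(1-\chi(x_{(i)}))\Big[6\chi(x_{(i-1)})y_{(i)}-c_0x_{(i)}\big(\chi(y_{(i)})+\chi(x_{(i+1)})\big)\Big]-C_0W(x_{(i)}),$$
$$\bar f=\sum_{i=1}^nf_i-\tfrac12\|y\|^2,\qquad\bar r=\delta_{\mathcal X},\qquad\bar h=\tfrac12\|y\|^2+\delta_{\mathcal Y}.$$
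Take $c_0=1/(2\|\chi''\|_\infty)$, so that $\bar f$ is concave in $y$. Take the absolute constant $C_0$ so large that $\partial\bar f/\partial x_{(i)}\le-c_0$ at all feasible points with $x_{(i)}\in[1,2]$.

Each $f_i$ depends on at most four variables, and each variable occurs in at most three of them. On the domain, the partial derivatives of $\bar f$ are therefore bounded by an absolute constant, and $\nabla\bar f$ has an absolute Lipschitz constant $\bar L$. The value function satisfies $\bar\Psi(0)=9$ and $\bar\Psi\ge-Cn$.

**Lemma A.5.** *If $x\in\mathcal X$ and $x_{(n)}\le1$, there is a feasible direction of norm at most $\sqrt2$ along which $\bar\Psi$ has derivative at most $-c_0$.*

*Proof.* The dual maximizer is unique, so Danskin's theorem applies. When $x_{(i)}\le1$,
$$\partial\bar f/\partial x_{(i)}=-c_0\big(\chi(y_{(i)})+\chi(x_{(i+1)})\big)-C_0W'(x_{(i)}).\tag{A.9}$$
Thus the partial derivative at index $i$ is at most $-c_0$ if $x_{(i)}\in[1,2]$, or if $x_{(i)}\le1$ and $x_{(i+1)}\ge2$.

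If neither case occurs, there is an $i$ such that $x_{(k)}\ge2$ for $k<i$ and $x_{(k)}\le1$ for $k\ge i$. The concave dual objective is then stationary at the point with $y_{(i)}=3$ and all other coordinates zero. Again (A.9) is at most $-c_0$.

If $\|x\|_1<4n$, increase $x_{(i)}$. Otherwise some positive coordinate is outside the range of $\iota$ or exceeds $3$. Its partial derivative is zero, so decrease it while increasing $x_{(i)}$ at the same rate. ∎

**Scaling.** Multiply all values by $\beta=A\epsilon^2$, where $A\ge1$ is a large constant. Stretch $x$ by $\ell_x=(\bar L\beta)^{1/2}$ and $y$ by $\ell_y=\max\{\ell_x,\rho/8\}\asymp\rho$. Take $n=\lfloor c\Delta/\beta\rfloor$ and start at the origin. Assumption 1(a,b) holds.

For finite $m$, Assumption 2 follows from $\beta/(2\ell_y^2)\ge\mu(8\ell_y)^{m-2}$. Indeed, the left side is either $1/(2\bar L)\ge\mu_0$ or $32A\rho^{m-2}$.

We continue to express coordinates in unscaled units. If $x_{(n)}\le\frac12$ and $\mathcal G(x)<\ell_x$, then $\hat x_{(n)}\le1$. Applying Lemma A.5 at $\hat x$ shows that, for large $A$,
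$$x_{(n)}\le\tfrac12\quad\Longrightarrow\quad\mathcal G(x)\ge\min\Big\{\ell_x,\frac{c_0\beta}{\sqrt2\,\ell_x}\Big\}\ge4\epsilon.\tag{A.10}$$

**The oracle.** Call a coordinate *large* if its $x$-value exceeds $\frac12$ or its $y$-value exceeds $\vartheta=\ell_x/\ell_y\le1$. At a query, let $i$ be the greatest index such that $\iota(i)$ is large, with $i=0$ if there is none. Put $P=6\chi(x_{(i)})y_{(i+1)}$, or $P=0$ if $i=n$.

At this query, the summands after $f_i$ have total gradient $\nabla P$. The gradient of $f_1+\dots+f_i$ is unchanged if $\chi(x_{(i+1)})$ is replaced by zero. The oracle returns the scaled version of
$$\nabla\bar f+(\xi/\pi-1)\nabla P,\qquad\xi\sim\mathrm{Bernoulli}(\pi).$$
After scaling, $\nabla P$ has norm at most $C\beta(\vartheta/\ell_x+1/\ell_y)\lesssim\epsilon^2/\rho$. Since $\mathbb E|\xi/\pi-1|^p\le2\pi^{1-p}$, the oracle is admissible for some $\pi\asymp(\epsilon^2/\rho)^q$.

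**The lower bound.** Suppose an algorithm makes $N\le n/(4\pi)$ queries, and regard its output as query $N+1$. Draw $\iota$ uniformly and put $J_t=\xi_1+\dots+\xi_t$. By Markov's inequality, $J_N<n$ with probability at least $3/4$. Fix such a sequence $\xi$ and the algorithm's random seed.

Consider an auxiliary run in which reply $t$ is computed as if no $\iota(k)$ with $k>J_{t-1}$ were large. That reply depends on $\iota$ only through its first $J_t$ values. Hence query $t$ depends only on the first $J_{t-1}$ values. Given these, each later value of $\iota$ is uniform on at least $D-n$ coordinates.

A feasible point has at most $8n+16\vartheta^{-2}$ large coordinates. The supposition behind the auxiliary run therefore fails at some query with probability at most
$$\frac{(N+1)\,n\,(8n+16\vartheta^{-2})}{D-n},$$
which is at most $1/4$ for large $D$. If it never fails, the true and auxiliary runs coincide, and the output has $x_{(n)}\le\frac12$.

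By (A.10), some fixed $\iota$ has $\mathbb E\,\mathcal G(x_{\rm out})\ge2\epsilon$. The regularizers do not depend on $\iota$, and $n/\pi\asymp\epsilon^{-E^\star}$. ∎

### A.3 Proof of the lower bound in Theorem 3.1

Fix parameters for which SGDA meets Definition 2.1, and write
$$N=BT,\qquad S_x=\eta_xT,\qquad S_y=\eta_yT.$$

**Lemma A.6 (exact gradients).** $S_x\gtrsim\epsilon^{-2}$ *and* $S_y\gtrsim\rho^2\epsilon^{-4}$.

*Proof.* Run SGDA with exact gradients on the instance of Appendix A.2. Each proximal map returns a vector that lies coordinatewise between zero and the positive part of its input. In unscaled units, one step therefore increases an $x$-coordinate by at most $C\eta_x$, and a $y$-coordinate by at most $C\eta_y\epsilon^2/\rho^2$.

Order the coordinates as $y_{(1)},x_{(1)},y_{(2)},x_{(2)},\dots$. If one coordinate is at most $1$ and all later ones are zero, then all later partial derivatives vanish. So a coordinate leaves zero only after its predecessor has exceeded $1$.

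By (A.10), $x_{(n)}$ must leave zero by time $T$. Hence $T\gtrsim n/\eta_x$ and $T\gtrsim n\rho^2/(\eta_y\epsilon^2)$, where $n\asymp\epsilon^{-2}$. ∎

**A trap.** Lemma A.6 gives $S_x\ge1$. For $\alpha>0$, define a function of two primal coordinates:
$$\Gamma(w,s)=c_3\alpha^2\chi(4w/\alpha)\Big(1+\sin\frac{s}{\alpha\sqrt{S_x}}\Big).$$
It is nonnegative and vanishes for $w\le\alpha/4$. Also, $\partial_w\Gamma=0$ for $w\ge\alpha/2$. For a small absolute constant $c_3$, it is $\frac12$-smooth and satisfies $\|\nabla\Gamma\|\le\alpha/100$.

In the instances below, $s$ starts at zero and receives no noise. Since $|\partial_s\Gamma|\le c_3\alpha/\sqrt{S_x}$, all iterates satisfy $|s|\le c_3\alpha\sqrt{S_x}$.

The proximal point $(\hat w,\hat s)$ for $\Gamma$ lies within $\alpha/200$ of $(w,s)$. If $w\ge\alpha$, then $\hat w\ge\alpha/2$ and $|\hat s|\le\alpha\sqrt{S_x}$. Consequently,
$$w\ge\alpha\quad\Longrightarrow\quad\mathcal G_\Gamma(w,s)=\|\nabla\Gamma(\hat w,\hat s)\|\ge\frac{c_3\alpha}{2\sqrt{S_x}}.\tag{A.11}$$
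Finally, $w\ge0$ implies $\hat w\ge0$, because $\nabla\Gamma$ vanishes wherever its first argument is negative.

**Lemma A.7 (primal noise only).** $N\gtrsim(S_x/\epsilon^2)^{q/2}$.

*Proof.* Take $f=\Gamma$, $r=0$, $h=\delta_{\{0\}}$ and $\alpha=\sigma S_xN^{-1/q}$, and start at the origin. The noise in the $w$-coordinate is $\pm\sigma N^{1/p}$ with probability $1/(2N)$ each, and zero otherwise.

With probability at least an absolute constant, exactly one sample has nonzero noise, and that noise is negative and occurs in the first $\lfloor T/2\rfloor$ batches. It moves $w$ from $0$ to $\alpha$, where $w$ stays. By (A.11),
$$\epsilon\gtrsim\alpha/\sqrt{S_x}=\sigma\sqrt{S_x}\,N^{-1/q}.\qquad∎$$

**Lemma A.8 (dual noise only).** *Let $2<m<\infty$ and $\tau:=\sqrt{\eta_x/\eta_y}\le1$. Put $U=\frac12\tau^{1/(m-2)}$. Then*
$$N\gtrsim\epsilon^{2-2q}\,S_y\max\{\rho,U\}^{q-2}.$$

*Proof. Step 1: jumps of size $\rho$.* Let $g=40\epsilon$ and $\varsigma=\eta_yg^2/\rho^2$. Since $m>2$, we have $g\le\rho$ and $\varsigma\le1/16$ for small $\epsilon$. Take
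$$f=\frac{x^2}4-\frac g{2\rho}xy,\qquad r=0,\qquad h=\mu\rho^{m-2}y^2+\delta_{[0,\rho]},\qquad(x_1,y_1)=(0,\rho).$$
The primal update is $x_{t+1}-x_t=\frac{\eta_x}2(gy_t/\rho-x_t)$, so $x_t\in[0,g]$. We have $\Psi(x)\ge x^2/4$, with equality for $x\ge0$. Hence $\mathcal G(x_t)=2x_t/5$.

Let the dual noise be $\pm\rho B/\eta_y$ with probability $4\varsigma/B$ each, and zero otherwise. Its contribution $Z$ to a step is symmetric and lies in $\rho\mathbb Z$. Moreover,
$$\pi:=\mathbb P(Z\ne0)\ge8\varsigma(1-8\varsigma)\ge4\varsigma.$$
The true gradient and the quadratic in $h$ together lower $y$ by at most $\varsigma\rho$. With $\Pi$ denoting projection, this gives $y_{t+1}\ge\Pi_{[0,\rho]}(y_t+Z)-\varsigma\rho$, and so
$$\mathbb Ey_{t+1}\ge(1-\pi)\mathbb Ey_t+\pi\rho/2-\varsigma\rho.$$
By induction, $\mathbb Ey_t\ge\rho/4$. Summing the primal updates gives
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(x_t)\ge\frac{2g}5\Big(\frac14-\frac2{S_x}\Big)>\epsilon.$$
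This noise must therefore violate the moment bound, meaning that $(8\varsigma/B)(\rho B/\eta_y)^p>\sigma^p$. Since $B/\eta_y=N/S_y$, we conclude that $N\gtrsim\epsilon^{2-2q}S_y\rho^{q-2}$.

*Step 2: an instance for jumps of size $U$.* Let $K$ be a large constant. If $U^m<24K\epsilon^2$, then $U\lesssim\rho$ and Step 1 suffices. Assume the opposite, and put
$$\theta=\tau\eta_y\le1,\qquad M=\lceil1/\theta\rceil,\qquad\alpha=\tau U/100,\qquad n=\lceil K\epsilon^2S_y/U^2\rceil.$$
Lemma A.6 gives $n\le2K\epsilon^2S_y/U^2$. Since $\tau\ge U^{m-2}$,
$$n(M+1)\le\frac{6K\epsilon^2T}{\tau U^2}\le\frac T4.\tag{A.12}$$
With primal variables $w,s\in\mathbb R^n$ and dual variable $y\in\mathbb R^n$, take
$$f=\sum_{k=1}^n\Gamma(w_k,s_k)-\tfrac12\langle w,y\rangle,\qquad r=0,\qquad h=\mu\tau\|y\|^2+\delta_{\{y\ge0,\ \|y\|\le U\}}.$$
Start at the origin. Assumptions 1(a,b) and 2 hold, the latter because $\tau=(2U)^{m-2}$.

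We have $\Psi\ge\sum_k\Gamma(w_k,s_k)$, with equality when $w\ge0$. At such points, the proximal point of the separable sum also has $\hat w\ge0$, so it is the proximal point of $\Psi$. Thus
$$\mathcal G^2=\sum_k\mathcal G_\Gamma(w_k,s_k)^2\qquad\text{whenever }w\ge0.\tag{A.13}$$

The dual noise takes each of the $2n$ values $\pm(UB/\eta_y)e_k$ with probability $1/(2N)$, and is zero otherwise. Write $Z$ for its contribution to a step. The primal update is
$$w_k'=w_k+\eta_x\big(y_k/2-\partial_w\Gamma(w_k,s_k)\big).$$
The new dual iterate is the positive part of $(y-\eta_yw/2+Z)/(1+2\mu\theta)$, scaled down to norm $U$ if necessary.

A coordinate $w_k$ can decrease only when $\alpha/4<w_k<\alpha/2$, and then by at most $\alpha/100$. Hence $w\ge0$ always holds. Once $w_k\ge\alpha$, this inequality persists, and we call block $k$ *active*.

*Step 3: an isolated jump activates its block.* Suppose $Z=Ue_k$ in one step and $Z=0$ in the next $M$ steps. Suppose for contradiction that $w_k<\alpha$ throughout.

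At the jump, the positive part has norm at most $2U$, so the scaling factor is at least $\frac12$. This gives $y_k\ge U/3$ after the jump. In each later step no scaling occurs, and $y_k$ falls by at most
$$\theta U(1/200+2\mu)\le\theta U/40.$$
Since $M\theta\le2$, we have $y_k\ge U/4$ during all $M$ steps. Therefore $w_k$ increases by at least
$$M\eta_x(U/8-\alpha/100)\ge\tau U/9>\alpha,$$
a contradiction.

*Step 4: many blocks become active.* With probability at least an absolute constant, block $k$ receives a positive jump in the first $\lfloor T/4\rfloor$ batches. Condition on the position of its first such sample. Every other sample has nonzero noise with conditional probability at most $n/N$. By (A.12), with probability at least $3/4$ there is no other noise in that batch or in the next $M$ batches.

So each block is active by time $T/2$ with probability at least an absolute constant. If $A_t$ counts the active blocks, then $\mathbb E\sqrt{A_t}\ge\mathbb EA_t/\sqrt n\ge c\sqrt n$ for $t>T/2$. By (A.11) and (A.13),
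$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(x_t)\ge\frac{c\sqrt n\,\alpha}{\sqrt{S_x}}=\frac{c\sqrt n\,U}{100\sqrt{S_y}}\ge\frac{c\sqrt K}{100}\,\epsilon.$$
This exceeds $\epsilon$ for large $K$. Hence the noise violates the moment bound:
$$\frac nN\Big(\frac{UN}{S_y}\Big)^p>\sigma^p.$$
Substituting $n\asymp\epsilon^2S_y/U^2$ gives $N\gtrsim\epsilon^{2-2q}S_yU^{q-2}$. ∎

#### A.3.1 Deriving the complexity

Lemmas A.6 and A.7 give $N\gtrsim\epsilon^{-2q}$, which settles $m\le1+q/2$. Theorem 3.2 settles $m=\infty$.

Now let $2<m<\infty$, and first suppose $\eta_x\le\eta_y$. Put
$$b=\min\{q-2,\;2m-4\},\qquad \nu=\frac b{2m-4}\in[0,1].$$
By Lemma A.6,
$$S_yU^b\asymp S_y^{1-\nu}S_x^\nu\gtrsim\rho^2\epsilon^{-4}\epsilon^{b/m}.$$
Since $\max\{\rho,U\}^{q-2}\ge U^b\rho^{q-2-b}$, Lemma A.8 yields
$$N\gtrsim\epsilon^{-2-2q}\rho^{q-b}\epsilon^{b/m}=\epsilon^{-E^\star-b/m}.\tag{A.14}$$
For $m\ge1+q/2$ we have $b=q-2$, so the right side is $\epsilon^{-E}$.

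If instead $\eta_x>\eta_y$, then $S_x>S_y$. Lemmas A.6 and A.7 give
$$N\gtrsim(\rho^2\epsilon^{-6})^{q/2}=\epsilon^{-E^\star-(q-2)}\ge\epsilon^{-E^\star-(q-2)/m}.$$
This completes the proof of Theorem 3.1. ∎

## B Missing proofs in Section 4

**Lemma B.1.** *For $\Lambda\ge1$, the error $\zeta$ of the estimator (4.1) satisfies $\|\mathbb E\zeta\|\lesssim\Lambda^{1-p}$ and $\mathbb E\|\zeta\|^2\lesssim\Lambda^{2-p}$.*

*Proof.* Let $\varrho$ be the second smallest of the three noise norms. Then $\mathbb P(\varrho>t)\le3(\sigma/t)^{2p}$. Since $2p>2$, this gives $\mathbb E\varrho^2\lesssim1$.

The closest pair is at distance at most $2\varrho$, and one of its members has error at most $\varrho$. So $\bar g$ has error at most $3\varrho$, and $Z=g^1-\bar g$ satisfies $\mathbb E\|Z\|^p\lesssim1$. Because $g^1$ is unbiased,
$$\|\mathbb E\zeta\|\le\mathbb E\big[\|Z\|\mathbf 1_{\|Z\|>\Lambda}\big]\lesssim\Lambda^{1-p},$$
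$$\mathbb E\|\zeta\|^2\le18\,\mathbb E\varrho^2+2\Lambda^{2-p}\,\mathbb E\|Z\|^p\lesssim\Lambda^{2-p}.\qquad∎$$

### B.1 Proof of Theorem 4.1

Use (A.1) with
$$\eta_y=\epsilon^2(\epsilon^2/\rho)^{q-2},\qquad\Lambda=(\rho/\epsilon^2)^{q-1}.$$
Then $\eta_x=c_1^2(\epsilon^2/\rho)^q$ and $T\asymp\epsilon^{-E^\star}$. By Lemma B.1, a clipped error satisfies
$$\|\mathbb E\zeta\|\lesssim\epsilon^2/\rho\le\epsilon,\qquad\eta_y\mathbb E\|\zeta\|^2\lesssim\epsilon^2.$$
In particular, (Y1) holds whenever the maximizer clips.

(a) The upper bound is Lemma A.4(i) with $K=1$. The lower bound is Theorem 3.2.

(b) For $m\ge q$ we have $\eta_x\le\epsilon^{2q-2}$, so Lemma A.4(ii) gives the upper bound $\epsilon^{-E^\star}$. For $m<q$, treat the instance as having degree $q$, which gives $\epsilon^{-2q}$.

The instances of Lemmas A.6 and A.7 have exact dual gradients, which (4.1) leaves unchanged. Those lemmas therefore still give the lower bound $\epsilon^{-2q}$, and Theorem 3.2 gives $\epsilon^{-E^\star}$. Finally, $E^\star\ge2q$ holds exactly when $m\ge q$.

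(c) Inequality (A.14) uses only Lemmas A.6 and A.8. Their instances have exact primal gradients, so (A.14) holds whether or not the minimizer clips. ∎
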